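\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\mypara}[1]{\smallskip\noindent\textbf{#1.}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\scheduling}{\textsf{Scheduling}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Doubly Logarithmic Approximations for\\ Wireless Scheduling with Fixed Powers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to partition $n$ wireless links into few SINR-feasible slots when the transmission powers are fixed in advance. As usual, the path-loss exponent $\alpha\ge1$ and the SINR threshold $\beta\ge1$ are constants, and no link is weak, meaning that every signal overcomes the noise by a constant margin. All ratios are measured against the best schedule with the same powers.

For mean power, and for every other oblivious scheme $P_\tau$ with $0<\tau<1$, the best ratio known in terms of $n$ has been $O(\log n)$. We give a deterministic $O(\log\log\min\{n,\Delta\})$-approximation for all these schemes in every metric space, where $\Delta$ is the ratio of the longest to the shortest link length. It is derived from a theorem on \emph{arbitrary} given powers: if $k$ slots suffice, then $O(k\min\{\log 2k,\log\log\Lambda\})$ slots can be found in polynomial time, where $\Lambda$ is the dynamic range of the powers and signals. Finally, in metrics of constant doubling dimension $m$ we give a constant-factor approximation for $P_\tau$ whenever $m/\alpha<\tau<1$.
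\end{abstract}

\section{Introduction}

Wireless transmissions on a common channel disturb one another, and the basic remedy is to separate them in time. In the physical (SINR) model, links can share a time slot if at each receiver the intended signal is sufficiently stronger than the noise and all other signals combined. Powers are often settled before the schedule is computed, for instance by an \emph{oblivious} rule that looks only at the length of a link. The scheduler must then do its best with the powers it is given.

\mypara{Problem formulation}
In fixed-power {\scheduling}, the input consists of $n$ links in a metric space and a power for each link. The task is to partition the links into the least number $k$ of sets that are feasible with these powers. The most studied cases are the schemes $P_\tau$, in which a link of length $l$ has power proportional to $l^{\tau\alpha}$. They include uniform ($\tau=0$), mean ($\tau=1/2$) and linear power ($\tau=1$).

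\mypara{Related Work}
The problem is NP-hard \cite{GOW07}. For $P_\tau$ with $0\le\tau\le1$, a largest feasible subset can be approximated within a constant in any metric, and repeating this gives an $O(\log n)$-approximation for {\scheduling} \cite{HM11a}. A randomized distributed algorithm has the same ratio \cite{KV10,HM11b}. In the plane, treating each length class separately gives ratio $O(\log\Delta)$ \cite{GOW07,H12}. Linear power is easier, and admits a constant ratio in the plane \cite{FKV09,T11}.

Our starting point is the paper of Halld\'orsson and Tonoyan on the price of local power control \cite{HT15b}. It shows that the logarithm is not an artifact of the analysis. Already on the line, first-fit has ratio $\Omega(\log n)$ for $1/\alpha<\tau<1$, and the randomized algorithm has ratio $\Omega(\log n/\log\log n)$ for $0<\tau<1$ (see also \cite{HKT15}). The same paper uses conflict graphs to obtain ratio $O(\log\log\Delta)$, provided that the metric has doubling dimension $m$ and $m/\alpha<\tau<1$. That bound holds even against optimal power control. For this very reason it cannot be extended: in general metrics, and in the plane when $\tau<2/\alpha$, power control can save a factor of $\Omega(\log n)$ on instances where $\log\log\Delta$ is far smaller \cite{HM11a,HT15b}. The latter case includes mean power with $\alpha<4$.

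These examples show that oblivious schedules may have to be long. They leave open whether a near-optimal one can be \emph{found}. As far as we know, no ratio $o(\log n)$ in terms of $n$ alone has been obtained for any $0<\tau<1$.

\mypara{Further Related Work}
Mean power was introduced in \cite{FKRV09}. When the scheduler may choose the powers, a largest feasible subset has a constant-factor approximation \cite{K11}, and scheduling has an $O(\log^*\Delta)$-approximation in fading metrics \cite{HT15a}. The conflict graph method is developed further in \cite{HT18}.

\mypara{Our Results}
We assume, as in \cite{HT15b}, that there are no weak links. We give deterministic polynomial-time algorithms with the following guarantees against the fixed-power optimum $k$.
\begin{enumerate}
\item For \emph{arbitrary given powers in any metric}, the ratio is $O(\min\{\log 2k,\log\log\Lambda\})$ (Thm.~\ref{T:main}). Here $\Lambda$ is the range of the powers times the range of the received signals. It is $O(\Delta^\alpha)$ for $P_\tau$ with $0\le\tau\le1$.
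\item For $P_\tau$ with $0<\tau<1$ in any metric, the ratio is $O(\log\log\min\{n,\Delta\})$ (Thm.~\ref{T:oblivious}).
\item For $P_\tau$ with $m/\alpha<\tau<1$ in a metric of doubling dimension $m$, the ratio is $O(1)$ (Thm.~\ref{T:constant}).
\end{enumerate}

The main algorithm has two stages. We first replace each link by a sequence of disks that leads from its sender to its receiver. Interference between disks obeys the domination principle of potential theory, which is a form of transitivity. We use it to show that a greedy procedure finishes within $O(k)$ rounds, if different pieces of a link may be served in different rounds. The second stage reassembles the links. Where two pieces meet, we exchange the contents of their slots in a neighborhood of the meeting point. Spare slots keep these exchanges from creating conflicts or accumulating interference, and they are the only source of the non-constant factor.

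Several tools are borrowed. Lemmas~\ref{L:max} and~\ref{L:dom} are finite versions of known facts on quasi-metric kernels \cite{FNV14,GV17}. Lemma~\ref{L:pave} is a known partition lemma \cite{BHKW88,BH15}. We prove them for completeness. The disks of a link form a geodesic in the hyperbolic cone over the metric space \cite{BS00}. Permuting colors to join pieces is familiar from coloring paths in trees \cite{RU94}, and our dyadic labels are the two-hop shortcuts of \cite{AS87}. Claim~\ref{C:chain} follows the usual union argument for Nagata dimension \cite{LS05}.

\mypara{Roadmap}
Sec.~\ref{S:model} gives the model, and Sec.~\ref{S:disks} introduces disks. The two stages appear in Secs.~\ref{S:sweep} and~\ref{S:glue}. Oblivious schemes are treated in Sec.~\ref{S:obl}, and Sec.~\ref{S:open} notes what remains open.

\section{Model and Definitions}\label{S:model}

\mypara{Links and Powers}
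Link $i$ has a sender $s_i$ and a receiver $r_i$ in a metric space with distance $d$, and a given power $P_i>0$. We write $d_{ji}=d(s_j,r_i)$ and $l_i=d_{ii}>0$. The \emph{signal} of $i$ is $\theta_i=P_i/l_i^\alpha$. Let
\[
\Delta=\frac{l_{\max}}{l_{\min}},\qquad
\Lambda=\max\Big\{4,\ \frac{P_{\max}}{P_{\min}}\cdot\frac{\theta_{\max}}{\theta_{\min}}\Big\}.
\]
Always $\Delta^\alpha\le\Lambda$, and $\Lambda=\max\{4,\Delta^\alpha\}$ for $P_\tau$ with $0\le\tau\le1$. Logarithms are binary, and $\log\log x$ is read as $1$ for $x<4$. Running times count arithmetic operations.

\mypara{SINR Feasibility}
A set $S$ is \emph{feasible} if $\theta_i\ge\beta\big(N+\sum_{j\in S\setminus\{i\}}P_j/d_{ji}^\alpha\big)$ for all $i\in S$, where $N\ge0$ is the noise. We assume that \emph{no link is weak}: $\theta_i\ge\gamma\beta N$ for all $i$. The parameters $\alpha\ge1$, $\beta\ge1$ and $\gamma>1$ are constants, as are $\tau$ and the doubling parameters where they appear. Throughout, $k$ is the least number of feasible sets, or \emph{slots}, that cover the links.

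\mypara{Affectance}
The \emph{affectance} of $j$ on $i$ is $a(j,i)=P_j/(\theta_id_{ji}^\alpha)$. It is convenient to keep the term $a(i,i)=1$. Let $a(S,i)=\sum_{j\in S}a(j,i)$, and call $S$ \emph{$\lambda$-sparse} if $a(S,i)\le\lambda$ for all $i\in S$. Feasible sets are $2$-sparse. Conversely, $(1+\eps_0)$-sparse sets are feasible, where $\eps_0=(1-1/\gamma)/\beta$. By the next lemma, every $O(1)$-sparse set can therefore be split into $O(1)$ feasible sets.

\begin{lemma}\label{L:pave}
Let $w(u,v)\ge0$ be given for distinct elements $u,v$ of an $n$-element set, with $\sum_uw(u,v)\le W$ for all $v$. Let $0<\eta\le W$. In time polynomial in $n$ and $W/\eta$, the set can be split into $\lceil6W/\eta\rceil$ classes such that $\sum_{u\in S\setminus\{v\}}w(u,v)\le\eta$ for every class $S$ and every $v\in S$.
\end{lemma}
\begin{proof}
Solve the system $y_u=1+\frac1{2W}\sum_vw(u,v)y_v$. The matrix $w/2W$ is nonnegative with column sums at most $1/2$, so $y_u\ge1$ and $\sum_uy_u\le2n$. Give the edge $uv$ weight $w(u,v)y_v+w(v,u)y_u$. The edges at $u$ weigh at most $3Wy_u$ in total.

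Start from any partition. While the edges from some $u$ to its own class weigh more than $\eta y_u$, move $u$ to a class to which they weigh at most $\eta y_u/2$. Each move lowers the total weight within classes by at least $\eta/2$, so there are $O(nW/\eta)$ moves. The final partition has the required property.
\end{proof}

\section{Disks and Traces}\label{S:disks}

\mypara{Disks}
A \emph{disk} $p$ consists of a center in the metric space, a radius $\rho_p>0$ and a power $P_p>0$. Its \emph{level} is $\theta_p=P_p/\rho_p^\alpha$. Distances $d$ involving disks refer to their centers. Define
\[
D(p,q)=\max\{d(p,q),\rho_p,\rho_q\},\qquad a(q,p)=\frac{P_q}{\theta_pD(p,q)^\alpha}.
\]
The function $D$ is symmetric and satisfies the triangle inequality. We have $a(p,p)=1$, $a(q,p)\le\theta_q/\theta_p$, and
\begin{equation}\label{E:product}
a(p,q)\,a(q,p)=\big(\rho_p\rho_q/D(p,q)^2\big)^\alpha .
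\end{equation}
Sums $a(S,p)$ and sparsity are defined as for links. Sets of disks are finite, and disks belonging to different links count as distinct.

\begin{lemma}[Maximum principle]\label{L:max}
If $S$ is $\lambda$-sparse and its levels are at most $\theta$, then $a(S,x)\le2^\alpha\lambda\theta/\theta_x$ for every disk $x$.
\end{lemma}
\begin{proof}
Let $p\in S$ minimize $D(p,x)$. Then $D(q,p)\le2D(q,x)$ for all $q\in S$, so $\theta_xa(S,x)\le2^\alpha\theta_pa(S,p)$.
\end{proof}

\begin{lemma}[Domination]\label{L:dom}
If $S$ is $\lambda$-sparse and $a(F,p)\ge\mu>0$ for all $p\in S$, then $a(S,x)\le4^\alpha(\lambda/\mu)\,a(F,x)$ for every disk $x$.
\end{lemma}
\begin{proof}
Any four disks satisfy
\[
D(p,p')D(q,x)\le4\max\{D(p,q)D(p',x),\ D(p',q)D(p,x)\}.
\]
Indeed, by symmetry let $D(p,q)$ be the least of the four factors on the right. Then $D(p,p')\le2D(p',q)$ and $D(q,x)\le2D(p,x)$. Fix $x$ and put $G(p,q)=\big(D(p,x)D(q,x)/D(p,q)\big)^\alpha$. The inequality becomes
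\[
\min\{G(p,q),G(p',q)\}\le4^\alpha G(p,p').
\]

Let $\nu\ge0$ maximize $2\sum_{p\in S}\nu_p-\sum_{p,p'\in S}\nu_p\nu_{p'}G(p,p')$. The maximum exists because $G$ is positive. Put $U(q)=\sum_p\nu_pG(p,q)$. By optimality, $U\ge1$ on $S$, with equality on the support of $\nu$. Given any disk $q$, choose $p'$ in that support with $G(p',q)$ largest. Then $U(q)\le4^\alpha U(p')=4^\alpha$.

For every set $T$ of disks,
\[
\sum_{q\in T}a(q,x)U(q)=\sum_{p\in S}\nu_p\frac{\theta_pD(p,x)^\alpha}{\theta_x}\,a(T,p).
\]
Comparing this for $T=S$ and $T=F$ gives
\[
a(S,x)\le\sum_{q\in S}a(q,x)U(q)\le\frac\lambda\mu\sum_{q\in F}a(q,x)U(q)\le4^\alpha\frac\lambda\mu\,a(F,x).\qedhere
\]
\end{proof}

We also need to find a sparse subset that affects all the remaining disks.

\begin{lemma}\label{L:kernel}
Given $b\ge1$ and a set $X$ of at most $n$ disks, we can find in polynomial time an $O(b)$-sparse set $S\subseteq X$ with $a(S,p)\ge b$ for all $p\in X\setminus S$.
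\end{lemma}
\begin{proof}
Let $w_p=P_p\theta_p$, so that $w_pa(q,p)=w_qa(p,q)$. The \emph{class} of $p$ is $\lfloor\log\theta_p\rfloor$ and its \emph{band} is $\lfloor\log_{2n}w_p\rfloor$. A \emph{batch} consists of the disks with a given class and band. Starting from $S=\emptyset$, process the batches by decreasing class, and within a class by decreasing band. In the current batch, repeat the following steps as long as possible: insert a disk $p\notin S$ with $a(S,p)<b$, or delete a disk $p\in S$ with $a(S\setminus\{p\},p)>3b$.

Each step raises $2b\sum_{p\in S}w_p-\sum_{\{p,q\}\subseteq S}w_pa(q,p)$ by more than $bw_p$, where $p$ is the disk inserted or deleted. The total rise during a batch is at most $2b$ times its total weight. So a batch takes $O(n^2)$ steps. Later batches only add disks, so $a(S,p)\ge b$ holds at the end for $p\notin S$.

Let $p\in S$. Its own and earlier batches contribute at most $4b$ to $a(S,p)$. In particular, the part of $S$ in any one batch is $4b$-sparse. The next band of the same class thus contributes $O(b)$, by Lemma~\ref{L:max}. A disk $q$ in a still lower band of that class contributes $a(q,p)=(w_q/w_p)a(p,q)\le1/n$. Hence the part of $S$ in any one class is $O(b)$-sparse. By Lemma~\ref{L:max} again, the lower classes contribute a geometric series of sum $O(b)$.
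\end{proof}

\mypara{Traces}
Let $\kappa=10^4$. For link $i$, let $h_i$ be the least positive integer with $h_i\equiv2\pmod4$ and $l_i\kappa^{-h_i}\le l_{\min}$. The \emph{trace} of $i$ is the sequence of disks $i[-h_i],\dots,i[h_i]$, defined as follows.
\begin{itemize}
\item The radius of $i[t]$ is $l_i\kappa^{-|t|}$.
\item For $t\le0$, the center is $s_i$ and the power is $P_i$.
\item For $t>0$, the center is $r_i$ and the level is $\theta_i$.
\end{itemize}
We call $i[0]$ the \emph{middle} and $i[\pm h_i]$ the \emph{ends}. Ends have radius at most $l_{\min}$, and all trace disks have radius greater than $\kappa^{-4}l_{\min}$. Their levels therefore lie within a factor $O(\Lambda^2)$ of each other.

Along a trace, disks cause less interference and become more sensitive to it.

\begin{lemma}\label{L:trace}
Let $x$ be any disk, and let $p$ precede or equal $p'$ on a trace.
\begin{enumerate}
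\item[(a)] $a(p',x)\le2^\alpha a(p,x)$ and $a(x,p)\le2^\alpha a(x,p')$.
\item[(b)] If $p,p'$ are consecutive, then $a(x,p')\le(2\kappa)^\alpha a(x,p)$.
\item[(c)] $a(j[t],i[t'])\le4^\alpha a(j,i)$ for all $t,t'$ and all links $j,i$, including $j=i$.
\end{enumerate}
\end{lemma}
\begin{proof}
With the center of $p$ fixed, both $D=D(p,x)$ and $\rho_p/D$ are non-decreasing in $\rho_p$. On the sender side of link $i$,
\[
\theta_xa(p,x)=P_i/D^\alpha,\qquad a(x,p)=(P_x/P_i)(\rho_p/D)^\alpha .
\]
On the receiver side,
\[
\theta_xa(p,x)=\theta_i(\rho_p/D)^\alpha,\qquad a(x,p)=P_x/(\theta_iD^\alpha).
\]
So on each side $a(p,x)$ is non-increasing and $a(x,p)$ is non-decreasing along the trace, and one step changes them by a factor of at most $\kappa^\alpha$. Moving the center of the middle disk from $s_i$ to $r_i$ changes $D$ by a factor of at most $2$. This gives (a) and (b). For (c), use (a) to pass to the first disk of $j$ and the last disk of $i$, for which $D\ge d_{ji}$.
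\end{proof}

\section{Scheduling Links Piece by Piece}\label{S:sweep}

\mypara{The Sweep}
The procedure has an integer parameter $1\le b\le n$ and uses a large constant $H$. The \emph{stations} of link $i$ are the disks $i[t]$ with $t\equiv2\pmod4$. They include both ends. Each link has a token, initially on its first disk. The link is \emph{finished} once the token reaches its last disk. In round $t=1,2,\dots$ we do the following.
\begin{enumerate}
\item Apply Lemma~\ref{L:kernel} to the token positions of the unfinished links, obtaining a set $S_t$.
\item Move each token in $S_t$ to the first later station $p$ with $a(S_t,p)\ge Hb$, or to the last disk if there is no such station.
\end{enumerate}
Some token moves in every round, so the time is polynomial in $n$ and $\log\Lambda$. Let $M$ be the number of rounds.

After round $t$, the token of an unfinished link receives affectance at least $b$ from $S_t$, and at least $Hb$ if it has just moved. By Lemma~\ref{L:trace}(a), for $t<t'$ and $p\in S_{t'}$,
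\begin{equation}\label{E:blocked}
a(S_t,p)\ge2^{-\alpha}b,\quad\text{and}\quad a(S_t,p)\ge2^{-\alpha}Hb\ \text{ if the link of $p$ moved in round $t$}.
\end{equation}
In this section $C$ denotes constants that depend only on $\alpha$ and may change from line to line. Each $S_t$ is $Cb$-sparse, so Lemma~\ref{L:dom} gives
\begin{equation}\label{E:mono}
a(S_{t'},x)\le C\,a(S_t,x)\qquad\text{for all $t\le t'$ and all disks $x$}.
\end{equation}

The next lemma is our lower bound on the optimum. The idea is to count, in a smoothed way, the optimal slots that interfere strongly with a disk. A disk that is selected late has a higher count than the disks that kept it waiting.

\begin{lemma}\label{L:rounds}
If the constant $H$ is large enough, then $M=O(k/b+\min\{k,\log\Lambda\})$.
\end{lemma}
\begin{proof}
Fix an optimal schedule. A trace disk has \emph{type} $c\in\{1,\dots,k\}$ if its link is in slot $c$. Let $F_c$ be the set of first disks of type $c$, and let $f_c(p)=a(F_c,p)$. By Lemma~\ref{L:trace},
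\begin{equation}\label{E:own}
2^{-\alpha}\le f_c(p)\le2\cdot4^\alpha\qquad\text{if $p$ has type $c$}.
\end{equation}
We choose large constants $Q$ and $B$ depending on $\alpha$, and then $H$ depending on $B$. The $\Omega$-notation may depend on all three. Define
\[
g_c(p)=\min\big\{1,\sqrt{f_c(p)/Q}\big\},\qquad g(p)=\sum_cg_c(p)\in[0,k].
\]
Fix $p\in S_t$. Let $u$ be the last round before $t$ with $a(S_u,p)>Bb$, or $u=0$ if there is none. Let $s=t-u$, and let $Z_c=\{q\in S_{u+1}:f_c(q)\le Q/4\}$.

\begin{claim}\label{C:y}
If $s\ge3$, there are numbers $y_c\ge0$ with
\[
\sum_cy_c\ge(s-2)b/C,\qquad a(Z_c,p)\ge by_c/C,\qquad g_c(p)=\Omega(y_c).
\]
\end{claim}
\begin{proof}
Note that $a(S_{u+1},p)\le Bb$. For $u+2\le z<t$, call $q\in S_z$ \emph{fresh} if its link did not move in rounds $u+1,\dots,z-1$. If $q$ is not fresh, then $a(S_{u+1},q)\ge Hb/C$ by \eqref{E:blocked} and \eqref{E:mono}. By Lemma~\ref{L:dom}, the disks of $S_z$ that are not fresh have affectance at most $CBb/H\le2^{-\alpha}b/2$ on $p$. By \eqref{E:blocked}, the fresh ones then have affectance at least $2^{-\alpha}b/2$.

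Let $U_c$ be the set of all fresh disks of type $c$, and put $y_c=a(U_c,p)$. The first inequality follows. Each link has at most one fresh disk. So $U_c$ is $C$-sparse and $y_c\le2^\alpha f_c(p)$, by Lemma~\ref{L:trace}.

Let $x\in U_c$. By Lemma~\ref{L:dom} and \eqref{E:own}, for large $Q$,
\[
a(S_{u+1}\setminus Z_c,x)\le(Cb/Q)f_c(x)\le2^{-\alpha}b/2 .
\]
Thus $a(Z_c,x)\ge2^{-\alpha}b/2$ by \eqref{E:blocked}. Lemma~\ref{L:dom}, applied to $U_c$ and $Z_c$, gives $y_c\le Ca(Z_c,p)/b$. This is the second inequality. It also shows that $y_c\le CB$, which together with $f_c(p)\ge2^{-\alpha}y_c$ gives the third.
\end{proof}

\begin{claim}\label{C:step}
If $u\ge1$, there is a probability distribution $\mu$ on disks selected in rounds $u,\dots,t-1$ such that, for $q$ drawn from $\mu$,
\[
g(p)-\mathbb E\,g(q)=\Omega\big(\max\{1,(s-2)b\}\big),\qquad \mathbb E\ln(\theta_q/\theta_p)\ge1 .
\]
\end{claim}
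\begin{proof}
Let $\mu_v$ be the distribution on $S_v$ proportional to $a(\cdot,p)$. Take $\mu=\mu_u$ if $s\le2$, and $\mu=(1-1/B)\mu_u+\mu_{u+1}/B$ otherwise. In both cases $\mu(q)\le2^\alpha a(q,p)/(Bb)$. Apply Lemmas~\ref{L:dom} and~\ref{L:max} to subsets of $S_u$ and $S_{u+1}$. For all $\lambda>0$ they give
\[
\mu\{q:f_c(q)\ge\lambda\}\le\frac{Cf_c(p)}{B\lambda},\qquad
\mu\{q:\theta_q\le\lambda\theta_p\}\le\frac{C\lambda}B .
\]
Integrating these bounds and taking $B\ge16C$, we get
\[
\mathbb E\sqrt{f_c(q)}\le2\sqrt{Cf_c(p)/B}\le\tfrac12\sqrt{f_c(p)},\qquad
\mathbb E\ln(\theta_q/\theta_p)\ge\ln(B/C)-1\ge1 .
\]
Write $\bar g_c=\mathbb E\,g_c(q)$. Either $g_c(p)=1$ or $\bar g_c\le g_c(p)/2$. Hence
\begin{equation}\label{E:gain}
g_c(p)-\bar g_c\ge\min\{g_c(p)/2,\ 1-\bar g_c\}\ge0 .
\end{equation}

We bound this minimum in two ways. Let $m_c$ be the probability that $q$ has type $c$. For such $q$, \eqref{E:own} gives $\Omega(1)\le g_c(q)\le1/2$. So $g_c(p)\ge\bar g_c=\Omega(m_c)$ and $1-\bar g_c\ge m_c/2$. Summing \eqref{E:gain} over $c$ yields $\Omega(1)$.

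If $s\ge3$, then $g_c\le1/2$ on $Z_c$ implies
\[
1-\bar g_c\ge\mu(Z_c)/2\ge a(Z_c,p)/(2B^2b).
\]
By Claim~\ref{C:y}, both terms of the minimum are $\Omega(y_c)$. Summing yields $\Omega((s-2)b)$.
\end{proof}

Start at a disk of $S_M$ and take random steps according to Claim~\ref{C:step} until a disk with $u=0$ is reached. Each step lowers the round number by at least $1$ and at most $s$, and the last disk has round number $s$. So $M\le\sum s$, where the sum is over the visited disks.

The function $g$ lies in $[0,k]$, and $\ln\theta$ lies in an interval of length $O(\log\Lambda)$. The expected number of steps is therefore $O(\min\{k,\log\Lambda\})$. Adding up the expected drops of $g$, and using Claim~\ref{C:y} at the last disk, we also get $\mathbb E\sum\max\{0,s-2\}=O(k/b)$. The lemma follows.
\end{proof}

\mypara{Piecewise Schedules}
A \emph{piece} is a run of at least two consecutive disks of a trace. For a piece $u$, write $\hat a(u,y)=\max_{x\in u}a(x,y)$. Fix $\eps=\kappa^{-4\alpha}$.

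In a \emph{piecewise schedule}, every trace is divided into pieces. Consecutive pieces share one disk, called a \emph{cut}, and no middle disk is a cut. The pieces are distributed among \emph{sheets} so that the following hold.
\begin{enumerate}
\item[(P1)] A sheet $A$ has at most one piece of each link, and $\sum_{u\in A\setminus\{v\}}\hat a(u,y)\le\eps$ whenever $y\in v\in A$.
\item[(P2)] If sheets $A,A'$ contain consecutive pieces of some link, in either order, then $\sum_{u\in A}\hat a(u,y)=O(1)$ whenever $y\in v\in A'$.
\end{enumerate}
Condition (P2) concerns \emph{all} pieces of the two sheets. It will let us exchange parts of the sheets without creating conflicts along the boundary.

\begin{lemma}\label{L:piecewise}
From the sweep we can compute a piecewise schedule with at most $3M$ pieces per link and $O(Mb\log2M)$ sheets, of which $O(Mb)$ contain middle disks.
\end{lemma}
\begin{proof}
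A \emph{move} $u$ of round $t$ is the run of disks from a token's old position $p_u\in S_t$ to its new position $p'_u$. The station before $p'_u$ receives affectance $O(b)$ from $S_t$. So $a(S_t,p'_u)=O(b)$ by Lemma~\ref{L:trace}(b). Apply Lemma~\ref{L:pave} with $w(u,v)=a(p_u,p'_v)$ and $\eta=4^{-\alpha}\eps$. This splits the moves of each round into $O(b)$ \emph{groups}, and each group satisfies (P1) by Lemma~\ref{L:trace}(a).

Suppose that consecutive moves of link $i$ meet at station $i[e]$ and lie in groups $A,A'$ of rounds $t<t'$. Remove $i[e]$ from both moves, and insert two \emph{connector} pieces $(i[e-1],i[e])$ and $(i[e],i[e+1])$. Their \emph{label} is the integer $z\in[t,t'-1]$ divisible by the highest power of two. Put the connectors into sheets named $(A,z)$ and $(A',z)$, respectively. The shortened moves of a group $A$ form the sheet $A$. Each shortened move keeps at least three disks, and every middle disk is interior to one of them.

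If $2^j$ is the highest power of two dividing $z$, then $z$ is the only multiple of $2^j$ in $[t,t'-1]$. So $z$ is determined by $j$ together with either $t$ or $t'$. Each group thus has $O(\log2M)$ labels, which gives the stated counts.

A connector at the start of a move of round $t$ has label less than $t$, and one at its end has label at least $t$. So the pieces of $(A,z)$ are parts of distinct moves of $A$. This gives (P1). With Lemma~\ref{L:trace}(c), it also gives (P2) for the pair $A$ and $(A,z)$.

It remains to check (P2) for $(A,z)$ and $(A',z)$. In the notation above, the token is on $i[e]$ after round $z$, so $a(S_z,i[e])\ge b$. By \eqref{E:mono}, $a(S_z,i[e])\le Ca(S_t,i[e])=O(b)$. Hence, by Lemma~\ref{L:trace}, \emph{every} disk $y$ of a connector with label $z$ has $a(S_z,y)=\Theta(b)$. The initial disks of the pieces of $(A,z)$ form a $2$-sparse set $X$. Lemma~\ref{L:dom} gives $a(X,y)=O(a(S_z,y)/b)=O(1)$ for all such $y$. Now (P2) follows from Lemma~\ref{L:trace}(a).
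\end{proof}

\section{Reassembling the Links}\label{S:glue}

\begin{theorem}\label{T:glue}
Consider a piecewise schedule with at most $J$ pieces per link and $K$ sheets, of which $K_0$ contain middle disks. Let $R=\lceil\log(J+2)\rceil$. In polynomial time, the links can be partitioned into $K+RK_0$ sets that are $O(1)$-sparse.
\end{theorem}

There will be one color per sheet. We follow a color from large disks to small ones. On entering a cut, the color changes to the other sheet of that cut, so that it stays with the same link. A link thus shares its color with a little of every sheet that it visits, and these contributions might add up. To prevent this, a color must pass through $R$ auxiliary sheets before it serves a smaller link. That reduces each contribution by a factor of $2^R$.

\mypara{Joints}
The \emph{joints} of a link are its ends, its cuts and its middle. There are at most $2^R$ of them. For a sheet $A$, let $V(A)$ be the set of joints on its pieces, at most three per piece.

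For each sheet $A$ containing middle disks, create \emph{auxiliary} sheets $A^0,\dots,A^{R-1}$, and write $A^R=A$. For $e<R$, let $V(A^e)$ be the set of middle disks in $V(A)$. Put $\omega(A^e)=2^{-e}$, and $\omega(A)=2^{-R}$ for every original sheet. An end is now a joint of one sheet, a cut of two, and a middle of $R+1$. Two joints are \emph{foreign} to each other if they belong to different links. All sheets have the following properties.
\begin{enumerate}
\item[(J1)] For $y\in V(A)$, the foreign joints of $V(A)$ have total affectance at most $3\eps$ on $y$.
\item[(J2)] If $A$ and $A'$ are equal or share a joint, then $a(V(A),y)=O(1)$ for all $y\in V(A')$.
\item[(J3)] If $p,q\in V(A)$ are distinct, $\rho_q\le\rho_p$ and $d(p,q)<\kappa\rho_p$, then $\rho_q\le\rho_p/\kappa$ and $p$ is not an end.
\end{enumerate}
The first two follow from (P1), (P2) and Lemma~\ref{L:trace}(c). For foreign joints in (J3), \eqref{E:product} and (P1) give $\rho_q\le\kappa^{-6}\rho_p$, and so $\rho_p>l_{\min}$. If both joints belong to link $i$, equal radii would force $d(p,q)=l_i\ge\kappa\rho_p$. So the radii differ, and (J3) follows from the definition of a trace.

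\mypara{Nesting}
Two joints \emph{touch} if $d(p,q)\le10\max\{\rho_p,\rho_q\}$.

\begin{claim}\label{C:chain}
Let $X$ be a set of joints from two sheets, with radii at most $\rho$, that is connected under touching. Then its centers have diameter at most $50\rho$.
\end{claim}
\begin{proof}
The claim is vacuous for small enough $\rho$, so by induction assume it for $\rho/100$. Call a joint \emph{large} if its radius exceeds $\rho/100$. The other joints form components of diameter at most $\rho/2$.

Two large joints that touch each other, or touch the same such component, are within $20.5\rho$. The large joints are connected under this relation. If there were three or more, then some three would be pairwise within $41\rho$. Two of them would share a sheet, yet (J3) places those more than $100\rho$ apart. So there are at most two large joints. If there is any, every other joint is within $10.5\rho$ of one. The diameter is thus at most $41.5\rho$.
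\end{proof}

For a joint $p$, let $Y(p)$ consist of the joints of radius at most $\rho_p/\kappa$ in the sheets that have $p$ as a joint. They come from at most two original sheets. We say that $q\in Y(p)$ is \emph{inside} $p$ if its component in $Y(p)$, under touching, contains a joint centered within $\rho_p$ of $p$. By Claim~\ref{C:chain}, $d(p,q)\le1.005\rho_p$ in that case.

The \emph{parent of $q$ in $A$} is the smallest $p\in V(A)$ that has $q$ inside it. It is unique by (J3). If there is none, $q$ is a \emph{root} of $A$. Also by (J3), an end is never a parent.

For a joint $q$ other than a middle, let $q^+$ be the next joint of its link toward the middle. Let $A_q$ be the sheet of the piece that contains both.

\begin{claim}\label{C:own}
The parent of $q$ in $A_q$ is $q^+$. In all other cases, a joint and its parent are foreign.
\end{claim}
\begin{proof}
We have $\rho_q\le\rho_{q^+}/\kappa$ and $d(q,q^+)\le\rho_{q^+}$, so $q$ is inside $q^+$. Any other two joints of a link $i$ in a common sheet lie on opposite sides of the middle. They are $l_i$ apart and have radii at most $l_i/\kappa$, so neither is inside the other.

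Suppose that $q$ is inside a foreign joint $p\in V(A_q)$ with $\rho_p\le\rho_{q^+}$. Between $q$ and $q^+$, inclusive, the piece has a disk $y$ with $\rho_p\le\rho_y<\kappa\rho_p$. Since $d(y,q)\le\rho_y$, we have $D(p,y)\le3\rho_y$. By \eqref{E:product}, $a(p,y)a(y,p)>(9\kappa)^{-\alpha}>\eps^2$. This contradicts (P1).
\end{proof}

\mypara{The Coloring}
For each joint $p$, define a permutation $\sigma_p$ of the sheets in which it is a joint. For a cut, $\sigma_p$ exchanges the two sheets. For a middle, it is the cycle
\[
A^0\mapsto A^R\mapsto A^{R-1}\mapsto\dots\mapsto A^1\mapsto A^0 .
\]
For an end, it is the identity.

A \emph{port} is a pair $(p,A)$ with $p\in V(A)$. Its \emph{children} are the ports $(q,\sigma_pA)$ such that $p$ is the parent of $q$ in $\sigma_pA$. Since each $\sigma_p$ is a permutation and radii decrease, the ports form a forest. Its roots are the ports $(q,A)$ where $q$ is a root of $A$. Give such a root, and all its descendants, the color $A$. Two distinct ports are \emph{siblings} if they have the same parent or are roots of the same color. Siblings lie in the same sheet. We say that a port is \emph{below} $\pi$ if it equals $\pi$ or descends from it. By a geometric series,
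\begin{equation}\label{E:below}
\text{every port below $(p,A)$ is centered within $1.01\rho_p$ of $p$.}
\end{equation}

The \emph{spine} of link $i$ consists of its \emph{home} port $(i[0],A^0)$ and its \emph{passing} ports $(q,A_q)$, one for each other joint $q$. By Claim~\ref{C:own}, $(q,A_q)$ is a child of the spine port of $q^+$, and every other child is foreign to its parent. The whole spine therefore has one color, which we assign to link $i$. This is the partition of Thm.~\ref{T:glue}. It remains to bound the interference.

\mypara{Power Below a Port}
The first disk of link $j$ is centered at $s_j$ and has a single port, which is a leaf. We place sender $j$ at that port. Let $W(\pi)$ be the total power of the senders below $\pi$. The \emph{weight} of $\pi=(p,A)$ is $w(\pi)=1$ if $\pi$ is passing, and $w(\pi)=\omega(A)$ otherwise. All spine ports have weight $1$.

\begin{claim}\label{C:mass}
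Every port $\pi=(p,A)$ has $W(\pi)\le2w(\pi)P_p$.
\end{claim}
\begin{proof}
Use induction on the radius. A foreign child with joint $q$ is not passing, and it has $a(q,p)\ge2^{-\alpha}P_q/P_p$. By (J1), the powers of these joints sum to at most $3\cdot2^\alpha\eps P_p\le P_p/2$. So the foreign children contribute at most $\omega(\sigma_pA)P_p$ to $W(\pi)$.

If $\pi$ is on no spine, this is all of $W(\pi)$, and $\omega(\sigma_pA)\le2\omega(A)$.

Now let $\pi$ be on the spine of link $j$. At most $2^R$ ports of that spine are below $\pi$. Each has a joint of power at most $P_p$, and its children lie in an original sheet. Their foreign children thus contribute at most $2^R\cdot2^{-R}P_p$ in total. Sender $j$ itself is below $\pi$ only if $p=j[t]$ with $t\le0$, and then $P_j=P_p$.
\end{proof}

\mypara{Interference}
Fix a link $i$. Let $\pi_1,\dots,\pi_z$, with $\pi_e=(p_e,A_e)$, be the path from a root to the port of the last disk of $i$. Put $p_{z+1}=p_z$. Every sender with the color of $i$ is below a sibling of some $\pi_e$. Let $I_e$ be the power received at $r_i$ from the senders below siblings of $\pi_e$. Let $w_e$ be the largest weight of such a sibling or of a child of one, or $0$ if there is no sibling.

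Levels do not decrease along the path. At a foreign step, $D(p_e,p_{e+1})\le2\rho_{p_e}$ and (J1) give $\theta_{p_e}\le3\cdot2^\alpha\eps\,\theta_{p_{e+1}}$, so the level at least doubles. It also at least doubles at a spine step toward a sender. At a spine step toward a receiver it is unchanged. The final level is $\theta_i$.

\begin{claim}\label{C:int}
$I_e=O(w_e\theta_{p_{e+1}})$ for $1\le e\le z$.
\end{claim}
\begin{proof}
We use two observations.

\emph{Separation.} If $(p,A)$ and $(q,A)$ are siblings with $\rho_q\le\rho_p/\kappa$, then $q$ touches no child of $(p,A)$. Otherwise $q$, which lies in $Y(p)$, would be inside $p$. It would then have a parent in $A$ of radius at most $\rho_p$, whereas the parent of $p$ is larger or absent.

\emph{Summation.} Let $X$ be a set of ports of weight at most $w$ in one sheet $A$. Let $y$ be a joint of $A$, or of a sheet sharing a joint with $A$. Suppose that either
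\begin{enumerate}
\item[(i)] $d(r_i,y)\le1.01\rho_y$, and $d(q,y)\ge4\max\{\rho_q,\rho_y\}$ for all $(q,A)\in X$; or
\item[(ii)] $d(r_i,y)\le5\rho_y$, and no joint of $X$ touches $y$.
\end{enumerate}
By \eqref{E:below}, each sender below $(q,A)\in X$ is at distance at least $D(q,y)/3$ from $r_i$. By Claim~\ref{C:mass} and (J2), these senders deliver at most $2\cdot3^\alpha w\theta_ya(V(A),y)=O(w\theta_y)$ to $r_i$ in total.

Write $p=p_e$, and note that $d(r_i,p)\le1.01\rho_p$ by \eqref{E:below}. Divide the siblings $(q,A_e)$ of $\pi_e$ into three kinds.

\emph{Far siblings:} $d(p,q)\ge4\max\{\rho_p,\rho_q\}$. By (i) with $y=p$, they contribute $O(w_e\theta_p)$.

\emph{Small near siblings:} $\rho_q\le\rho_p$ and $d(p,q)<4\rho_p$. If one exists, (J3) gives $\rho_q\le\rho_p/\kappa$ and $e<z$. By separation, none of them touches $p_{e+1}$. By (ii) with $y=p_{e+1}$, they contribute $O(w_e\theta_{p_{e+1}})$.

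\emph{Large near siblings:} $\rho_q>\rho_p$ and $d(p,q)<4\rho_q$. List them as $q_1,\dots,q_h$ by decreasing radius, and put $q_{h+1}=p$. For $f\le h$ we have $d(q_f,q_{f+1})<8\rho_{q_f}$. By (J3), $\rho_{q_{f+1}}\le\rho_{q_f}/\kappa$ and $q_f$ is not an end. So all senders below $(q_f,A_e)$ are below its children. By separation, none of these children touches $q_{f+1}$. Moreover $d(r_i,q_{f+1})\le5\rho_{q_{f+1}}$. By (ii) with $y=q_{f+1}$, these senders contribute $O(w_e\theta_{q_{f+1}})$. Finally $\theta_{q_{f+1}}\le4^\alpha\theta_p\,a(q_{f+1},p)$, so by (J2) the sum over $f$ is $O(w_e\theta_p)$.

Since $\theta_p\le\theta_{p_{e+1}}$, the claim follows.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{T:glue}]
A maximal run of equal levels on the path is a single port, or a home port followed by passing ports of the same link. At most $2^R+1$ indices $e$ have $p_{e+1}$ in a given run. For all but three of them, $\pi_e$ and its parent are both passing.

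For such an $e$, the siblings of $\pi_e$ are foreign children in an original sheet. They are on no spine and have weight $2^{-R}$. Their children are foreign too, and have weight at most $2^{1-R}$. Hence $\sum w_e=O(1)$ for each run. Levels at least double between runs, so Claim~\ref{C:int} gives $\sum_eI_e=O(\theta_i)$. Thus every color class is $O(1)$-sparse.
\end{proof}

\mypara{Putting the Pieces Together}

\begin{theorem}\label{T:main}
Consider non-weak links with arbitrary given powers in any metric space, and suppose that an optimal schedule has $k$ slots. A schedule with $O(k\min\{\log2k,\log\log\Lambda\})$ slots can be computed deterministically in time polynomial in $n$ and $\log\Lambda$.
\end{theorem}
\begin{proof}
For each $b=1,\dots,n$, run the sweep, apply Lemma~\ref{L:piecewise} and Thm.~\ref{T:glue}, and split each color class by Lemma~\ref{L:pave}. This gives $O(Mb\log2M)$ feasible sets. Output the shortest of these schedules. For $b=\lceil k/\log\Lambda\rceil$, Lemma~\ref{L:rounds} gives $M=O(\min\{k,\log\Lambda\})$ and $Mb=O(k)$.
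\end{proof}

\section{Oblivious Power Schemes}\label{S:obl}

In this section the powers follow $P_\tau$ with $0<\tau<1$, so that $a(j,i)=(l_j^\tau l_i^{1-\tau}/d_{ji})^\alpha$.

\mypara{General Metrics}
Thm.~\ref{T:main} gives ratio $O(\log\log\Delta)$. To bound the ratio in terms of $n$, we show that links of very different lengths cost each other only $O(k)$ additional slots.

\begin{theorem}\label{T:oblivious}
For every fixed $0<\tau<1$, {\scheduling} of non-weak links with power scheme $P_\tau$ has a deterministic $O(\log\log\min\{n,\Delta\})$-approximation in every metric space.
\end{theorem}
\begin{proof}
It remains to obtain ratio $O(\log\log n)$. Let $\Gamma=(3n^2)^{1/\min\{\tau,1-\tau\}}$. \emph{Range} $t$ consists of the links with length in $[\Gamma^t,\Gamma^{t+1})$. We schedule the even and the odd ranges separately, so assume that only one parity occurs.

Consider range $t$, and put $\ell=\Gamma^{t+1}$. Join two of its links if they have endpoints within $n\ell$, and call the components \emph{clusters}. The endpoints of a cluster have diameter at most $n^2\ell$. Links in different clusters of one range have affectance at most $1/n$ on each other. A cluster has $\Lambda=n^{O(1)}$, so Thm.~\ref{T:main} schedules it in $O(k\log\log n)$ slots.

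A link $i$ of a higher range has $l_i\ge\Gamma\ell$. It \emph{threatens} the cluster if $a(i,j)>1/n$ or $a(j,i)>1/n$ for some $j$ in the cluster. We show that only $O(k)$ links do so.

In the first case, $s_i$ is within $nl_i^\tau\ell^{1-\tau}$ of the cluster. Two such links with $l_{i'}\le l_i$ satisfy
\[
d(s_i,s_{i'})\le3n^2l_i^\tau\ell^{1-\tau}\le l_i^\tau l_{i'}^{1-\tau},
\]
and hence $a(i,i')\ge2^{-\alpha}$. In the second case, $r_i$ is within $n\ell^\tau l_i^{1-\tau}$ of the cluster. The same calculation gives $d(r_i,r_{i'})\le l_{i'}^\tau l_i^{1-\tau}$, and hence $a(i',i)\ge2^{-\alpha}$. So a feasible set contains at most $2^\alpha+1$ threats of each kind, as is seen at the shortest or the longest one, respectively.

Process the clusters from the highest range down. Give the slots of each cluster distinct colors, choosing the least colors not used by links that threaten it. This uses $O(k\log\log n)+O(k)$ colors. Links of the same color in different clusters have affectance at most $1/n$ on each other. Every color class is therefore $3$-sparse, and Lemma~\ref{L:pave} completes the proof.
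\end{proof}

\mypara{Fading Metrics}
Suppose that a ball of radius $\rho$ contains $O((\rho/\ell)^m)$ points at mutual distance at least $\ell$, for all $\rho\ge\ell$. This holds for any $m$ above the doubling dimension. For the schemes covered by \cite{HT15b}, a much simpler algorithm then has constant ratio. It lets a linear program decide which pairs of links to treat as outright conflicts.

\begin{theorem}\label{T:constant}
In a metric of constant doubling dimension $m$, {\scheduling} of non-weak links with power scheme $P_\tau$ has a deterministic $O(1)$-approximation for every fixed $\tau$ with $m/\alpha<\tau<1$.
\end{theorem}
\begin{proof}
Increase $m$ slightly, so that the packing bound holds and still $m<\tau\alpha$. For variables $z_{ji}\in[0,1]$ with $j\ne i$, put
\[
w(j,i)=(1-z_{ji})\min\{1,a(j,i)\}+z_{ij}.
\]
By linear programming, minimize $W\ge1$ subject to $\sum_jw(j,i)\le W$ for all $i$. Apply Lemma~\ref{L:pave} with $\eta=\eps_0/4$. Within a class, all $z$-values are at most $1/4$. So $\sum_{j\ne i}\min\{1,a(j,i)\}\le\eps_0/3<1$ there, and the class is feasible. It remains to show that $W=O(k)$.

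By Lemma~\ref{L:pave}, the links can be split into $O(k)$ sets $F$ with $a(F\setminus\{i\},i)\le4^{-\alpha}$ for all $i\in F$. Distinct $i,i'\in F$ with $l_{i'}\le l_i$ then satisfy
\begin{equation}\label{E:sep}
d(s_i,s_{i'})\ge3l_i^\tau l_{i'}^{1-\tau}\ge3l_{i'},\qquad d(r_i,r_{i'})\ge3l_{i'} .
\end{equation}
Thus a ball of radius $\rho\ge\ell$ contains the senders of $O((\rho/\ell)^m)$ links of $F$ from the \emph{length class} $[\ell,2\ell)$, where $\ell$ is a power of two. Fix any link $i$. We distinguish three kinds of pairs $(j,i)$.

\emph{Far pairs:} $d_{ji}\ge\max\{l_i,l_j\}$. Sum over annuli of doubling radii around $r_i$. The length class $\ell$ of a set $F$ contributes affectance $O((\ell/l_i)^{\tau\alpha-m})$ if $\ell\le l_i$, and $O((l_i/\ell)^{(1-\tau)\alpha})$ otherwise. The total is $O(1)$ for each $F$.

\emph{Near pairs with $j$ long:} $l_j\ge l_i$ and $d_{ji}<l_j$. Each length class of $F$ has $O(1)$ such links $j$. Suppose that two of them, with $l_{j'}\le l_j$, each have affectance at least $2^{-\alpha t}$ on $i$. Then $d(s_j,s_{j'})\le2^{t+1}l_j^\tau l_i^{1-\tau}$, and \eqref{E:sep} gives $l_{j'}\le2^{t/(1-\tau)}l_i$. So for $t\ge0$, only $O(t+1)$ such links of $F$ have affectance at least $2^{-\alpha t}$. Hence $\sum_j\min\{1,a(j,i)\}=O(1)$ for each $F$.

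\emph{Near pairs with $j$ short:} $l_j<l_i$ and $d_{ji}<l_i$. Call these pairs \emph{critical}. For each link $j$ and each set $F$, choose a critical pair $(j,i')$ with $i'\in F$ and $d_{ji'}$ least, if there is one, and set $z_{ji'}=1$. Set all other variables to $0$. Then $\sum_jz_{ij}=O(k)$.

Let $F$ contain $i$, and let $(j,i)$ be critical with $z_{ji}=0$. Then $j$ chose some $i'\in F\setminus\{i\}$, and $d(r_i,r_{i'})\le2d_{ji}<2l_i$. By \eqref{E:sep}, $i'$ is the shorter of the two and $l_{i'}\le2d_{ji}/3$. So $d_{i'i}\le3d_{ji}$, and
\[
a(j,i)\le3^\alpha\,\frac{P_j}{P_{i'}}\,a(i',i).
\]
By packing, the links $j$ for which $(j,i')$ is critical have total power
\[
O(k)\,P_{i'}\sum_{\ell\le l_{i'}}(\ell/l_{i'})^{\tau\alpha-m}=O(kP_{i'}).
\]
The critical pairs with $z_{ji}=0$ therefore contribute $O(k)\,a(F\setminus\{i\},i)=O(k)$. Adding the three kinds gives $\sum_jw(j,i)=O(k)$.
\end{proof}

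\section{A Note on the Remaining Gap}\label{S:open}

We have not obtained a constant ratio outside the range of Thm.~\ref{T:constant}, and we know of no matching lower bound for Thms.~\ref{T:main} and~\ref{T:oblivious}. With the right choice of $b$, the sweep produces only $O(k)$ groups. The factor $\log2M$ is paid twice, additively: once for the connector sheets and once for the auxiliary sheets. A constant ratio along these lines would have to remove both costs. Weak links are not covered by our theorems, since an $O(1)$-sparse set of weak links need not split into $O(1)$ feasible sets.

\end{document}
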